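# Planning with Core States: The Optimal Amplification of Approximation Error

Claude

*Autonomous unpublished manuscript*

## Abstract

Planners for large Markov decision processes often use linear features that approximate the optimal value function only up to an error $\varepsilon$. When the features lie in the convex hull of a few core states, approximate linear programming achieves a policy loss of order $\varepsilon H^2$, where $H$ is the effective horizon. The greedy policy of the best approximation loses only $O(\varepsilon H)$. We close this gap. Over a wide range of budgets, the minimax loss with $A$ actions and $Q$ simulator queries per decision is $\Theta(\min\{H,\varepsilon H^2/\log_A^2Q\})$. The upper bound is attained by a new planner that maximizes a lower bound on the return over lookahead depths. The quadratic dependence on $H$ persists with only logarithmically many features and actions. When the number of actions is fixed and the dimension is small, we reduce the exponent to $2-1/A$.

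## 1 Introduction

Approximate dynamic programming replaces the value function of a large Markov decision process (MDP) by a linear combination of features. The features are rarely exact, so it is important to know how much a planner amplifies their error. We study this question when the only function they are required to approximate is the optimal value function, with uniform error $\varepsilon$.

Let $\gamma$ be the discount factor and $H=1/(1-\gamma)$. The greedy policy of the best approximation loses at most $2\varepsilon H$ (Singh & Yee, 1994). Bilinear programs that control the Bellman residual also achieve $O(\varepsilon H)$, but they are NP-hard and their exact versions involve all states (Petrik & Zilberstein, 2011; Petrik, 2012). With only a simulator, exponentially many queries can be necessary even when $\varepsilon=0$ (Weisz et al., 2022a).

A standard remedy is a small set of *core states* whose features contain all other features in their convex hull (Tsitsiklis & Van Roy, 1996; Lakshminarayanan et al., 2018; Zanette et al., 2019). Building on approximate linear programming (de Farias & Van Roy, 2003), Shariff & Szepesvári (2020) gave a polynomial-time planner for this setting with loss $O(\varepsilon H^2)$.

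To our knowledge, it has remained open whether the second factor of $H$ is necessary. The known examples with quadratic loss concern particular algorithms (Tsitsiklis & Van Roy, 1996; Scherrer & Lesner, 2012). For hard state aggregation, suitable weights remove the factor (Van Roy, 2006). The lower bound that applies to all query-efficient planners is of order $\sqrt d\,\varepsilon H$ up to logarithms, where $d$ is the number of features, and it does not provide the planner with core states (Lattimore et al., 2020; Weisz et al., 2022b).

In this paper, we show that the factor is necessary and determine how fast it decreases with the query budget $Q$. The minimax loss is
$$\Theta\Bigl(\min\Bigl\{H,\ \frac{\varepsilon H^2}{(\log_AQ)^2}\Bigr\}\Bigr)$$
for budgets ranging from polynomial to exponential in $H$. Theorem 5.3 gives the precise conditions. In particular, with a fixed number of actions, a polynomial-time planner can improve on $\varepsilon H^2$ by a squared logarithm, and in general by no more.

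Section 2 defines the planning model, and Section 3 describes our method, *pessimistic lookahead*. Section 4 bounds its loss and proves lower bounds for all planners. Section 5 gives a sampled implementation, combines the bounds, and shows that access to the code of the simulator does not remove the obstacle. Section 6 treats small action sets.

## 2 Framework and Notation

In this section, we state the assumptions and two elementary facts. An MDP has a finite state set $\mathcal S$, $A\ge2$ actions, transition probabilities $P$, and rewards $r(s,a)\in[0,1]$. We assume $H\ge2$ and write $\|\cdot\|$ for the maximum norm. For $v\in\mathbb R^{\mathcal S}$, let
$$q_v(s,a)=r(s,a)+\gamma\sum_{s'}P(s,a,s')\,v(s'),\qquad (Lv)(s)=\max_aq_v(s,a).$$
The Bellman operator $L$ is a monotone $\gamma$-contraction with fixed point $v^\star$. It satisfies $L(v+c)=Lv+\gamma c$ for constants $c$, and it maps $[0,H]^{\mathcal S}$ into itself.

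Each state has a feature vector $\phi(s)\in\mathbb R^d$. A function $s\mapsto\phi(s)^\top x$ is called *representable*. The next two assumptions hold throughout.

**Assumption 2.1 (Core states).** The planner is given states $c_1,\dots,c_m$ such that every $\phi(s)$ is a convex combination of $\phi(c_1),\dots,\phi(c_m)$.

**Assumption 2.2 (Approximation error).** The planner is given $\varepsilon\in(0,1/2]$ such that $\|v^\circ-v^\star\|\le\varepsilon$ for some unknown representable $v^\circ$.

**Definition 2.3.** A *query* at $(s,a)$ returns $r(s,a)$ and an independent sample from $P(s,a,\cdot)$. A *planner with budget* $Q\ge1$ observes the current state $s_t$, makes at most $Q$ queries, and chooses an action $a_t$. Its *return* is $\rho(s_0)=\mathbb E\sum_{t\ge0}\gamma^tr(s_t,a_t)$, and its *loss* is $v^\star(s_0)-\rho(s_0)$.

Our lower bounds allow the planner to know all features, query any state, and remember all earlier steps. The planner of Sections 3–5 needs no memory between steps. It queries only the current state, the core states, and states returned by the simulator.

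For each $s$, fix a probability vector $z(s)\in\mathbb R^m$ with $\phi(s)=\sum_iz_i(s)\phi(c_i)$. It can be computed on demand by a deterministic linear programming routine. Define $(Zx)(s)=z(s)^\top x$ and $x^\star=(v^\star(c_i))_{i\le m}$.

**Lemma 2.4.** *Every $x\in\mathbb R^m$ satisfies $\|Zx-v^\star\|\le\|x-x^\star\|+2\varepsilon$.*

*Proof of Lemma 2.4.* Let $x^\circ=(v^\circ(c_i))_{i\le m}$. Then $v^\circ=Zx^\circ$ and $\|x^\circ-x^\star\|\le\varepsilon$. Since $Z$ is nonexpansive, $\|Zx-v^\star\|\le\|x-x^\circ\|+\varepsilon\le\|x-x^\star\|+2\varepsilon$. ∎

**Lemma 2.5.** *For every planner and every $w\in\mathbb R^{\mathcal S}$,*
$$\rho(s_0)=w(s_0)-\mathbb E\sum_{t\ge0}\gamma^t\bigl(w(s_t)-q_w(s_t,a_t)\bigr).$$

*Proof of Lemma 2.5.* Substitute $\mathbb E\,q_w(s_t,a_t)=\mathbb E[r(s_t,a_t)+\gamma w(s_{t+1})]$. The terms in $w$ telescope. ∎

We use this standard identity as in Petrik (2012). Bounding the residual over a superset of the planner's occupancy distributions gives a lower bound on its return, and this bound can be maximized without knowing which states the planner will visit.

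## 3 Pessimistic Lookahead

This section defines the planner in terms of exact Bellman updates. It has an integer depth parameter $k\ge1$, which it uses twice: to estimate $v^\star$, and to convert the estimate into a policy. Let
$$h_j=\sum_{i<j}\gamma^i=H(1-\gamma^j).$$

**Definition 3.1.** Let $\bar x\in[0,H]^m$ be the fixed point of the $\gamma^k$-contraction $x\mapsto\bigl((L^kZx)(c_i)\bigr)_{i\le m}$. Set
$$\bar v=Z\bar x,\qquad\delta=\frac{2\varepsilon}{1-\gamma^k},\qquad\beta=\frac{2\delta}{h_k}.$$
*Pessimistic lookahead* chooses an action that maximizes
$$F(s,a)=\max_{0\le j<k}\bigl(q_{L^j\bar v}(s,a)+\gamma\beta h_j\bigr).$$
A planner implements it with *tolerance* $\tau$ if $\mathbb E[\max_aF(s_t,a)-F(s_t,a_t)]\le\tau$ for every $t$.

The fixed point $\bar x$ is a form of multistep aggregation (Bertsekas, 2019). The maximum over depths is what reduces the second factor of $H$. Lookahead with a fixed depth has the usual loss bound $2\gamma^kH\|\bar v-v^\star\|$, which barely improves while $k\ll H$.

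**Theorem 3.2.** *Suppose that $L^k\bar v+\beta h_k\ge\bar v$. Then pessimistic lookahead with tolerance $\tau$ satisfies $\rho(s_0)\ge\bar v(s_0)-(\beta+\tau)H$ for every $s_0$.*

*Proof of Theorem 3.2.* Let $\ell_j=L^j\bar v+\beta h_j$. Then $\ell_{j+1}=L\ell_j+\beta$, and the hypothesis says that $\ell_k\ge\ell_0$. Define $w=\max_{0\le j<k}\ell_j$ pointwise. Monotonicity gives $q_w\ge\max_{j<k}q_{\ell_j}=F$. In addition,
$$\max_aF(s,a)=\max_{0\le j<k}(L\ell_j)(s)=\max_{1\le j\le k}\ell_j(s)-\beta\ge w(s)-\beta.$$
Hence $\mathbb E[w(s_t)-q_w(s_t,a_t)]\le\beta+\tau$ for all $t$. The claim follows from Lemma 2.5 and $w\ge\ell_0=\bar v$. ∎

Cyclic chains of Bellman inequalities, in the opposite direction, were used by Wang et al. (2015) to bound the optimal value. Scherrer & Lesner (2012) obtain a saving like that of Theorem 3.2 with periodic policies. Taking the pointwise maximum of the lower bounds makes our policy stationary.

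## 4 Approximation Error Bounds

This section first bounds the loss of pessimistic lookahead and then proves lower bounds of the same form for every planner.

**Theorem 4.1.** *From every initial state, pessimistic lookahead with tolerance $\tau$ has loss at most*
$$\frac{6\varepsilon}{(1-\gamma^k)^2}+\tau H.$$

*Proof of Theorem 4.1.* The fixed point equation gives $\|\bar x-x^\star\|\le\gamma^k\|\bar v-v^\star\|$. Together with Lemma 2.4, this yields
$$\|\bar v-v^\star\|\le\delta,\qquad\|\bar x-x^\star\|\le\gamma^k\delta.\tag{1}$$
Therefore $L^k\bar v\ge v^\star-\delta\ge\bar v-2\delta=\bar v-\beta h_k$, and Theorem 3.2 applies. The loss is at most $\delta+\beta H+\tau H$, where $\beta H=2\delta/(1-\gamma^k)$. ∎

The lower bounds combine two components. The first is a maze with a hidden rewarding state. Missing that state costs a reward in every step, yet the optimal values vary little because all distances are short. The second is a combination lock behind each core state. The locks conceal these small variations in value.

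A *maze* is a finite set $X$ with deterministic transitions under $A$ actions, together with a set $\Theta\subseteq X$ of targets. Let $\operatorname{dist}(s,\theta)$ be the least number of steps from $s$ to $\theta$. The maze is *$(m,D)$-representable* if there are $\kappa\in[0,D]$, probability vectors $z(s)\in\mathbb R^m$, and vectors $b_\theta\in\{0,1\}^m$ such that, for all $s\in X$ and $\theta\in\Theta$,
$$\operatorname{dist}(s,\theta)\le D,\qquad\bigl|\operatorname{dist}(s,\theta)-\kappa+D\,z(s)^\top b_\theta\bigr|\le D^2/H.\tag{2}$$

**Lemma 4.2.** *Suppose that a maze is $(m,D)$-representable and that an integer $p$ satisfies $1\le p\le D\le H/2$ and $\min\{|\Theta|,A^p\}\ge64HQ$. Then every planner with budget $Q$ has loss at least*
$$\tfrac18\min\{H,\varepsilon H^2/D^2\}$$
*on some deterministic MDP that has $A$ actions and $d=m$ features and satisfies Assumptions 2.1 and 2.2.*

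*Proof of Lemma 4.2.* Set
$$\lambda=\min\Bigl\{\frac12,\frac{\varepsilon H}{2D^2}\Bigr\},\qquad r_0=\lambda\Bigl(1-\frac\kappa H\Bigr),\qquad\xi=\gamma\lambda D(\gamma^{-p}-1).$$
Since $\gamma^p\ge1-p/H\ge1/2$,
$$\xi\le\lambda D(\gamma^{-p}-1)\le2\lambda D^2/H\le\varepsilon.\tag{3}$$

*Construction.* For a target $\theta$ and a *key* $y\in[A]^p$, the MDP $M_{\theta,y}$ is the disjoint union of the maze and $m$ locks.

- In the maze, $\theta$ is made absorbing and pays $\lambda$ per step. All other rewards are zero. State $s$ has features $z(s)$.
- The states of lock $i$ are the strings over $[A]$ of length less than $p$. An action appends its letter, and a string that reaches length $p$ is reset to the empty string. Every action pays $r_0$. If $b_\theta(i)=1$, the action that completes the string $y$ pays an additional $\xi$.
- Every state of lock $i$ has the unit vector $e_i$ as its features. The core state $c_i$ is the empty string of that lock.

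All rewards lie in $[0,1]$ by (3), and Assumption 2.1 holds. The features and core states do not depend on $(\theta,y)$.

*Approximation error.* Consider the weights $x_i=\lambda(H-\kappa)+\lambda Db_\theta(i)$. A maze state at distance $t$ from $\theta$ has value $\lambda H\gamma^t$, and $0\le H\gamma^t-(H-t)\le t^2/(2H)$. By (2), its approximation error is at most $3\lambda D^2/(2H)\le\varepsilon$.

If $b_\theta(i)=0$, every state of lock $i$ has value $r_0H=x_i$. Suppose that $b_\theta(i)=1$. The empty string then has value
$$r_0H+\frac{\xi\gamma^{p-1}}{1-\gamma^p}=r_0H+\lambda D=x_i.$$
A string of length $j$ has value $r_0H+\gamma^{-j}\lambda D$ if it is a prefix of $y$, and $r_0H+\gamma^{p-j}\lambda D$ otherwise. Both are within $\lambda D(\gamma^{-p}-1)\le\varepsilon$ of $x_i$. Assumption 2.2 therefore holds for every $(\theta,y)$.

*Loss.* Fix $s_0\in X$, and draw $\theta$ and $y$ independently and uniformly. Let $M_0$ be the same system with no state made absorbing, zero rewards in the maze, and no additional rewards in the locks. A fixed state–action pair behaves differently in $M_{\theta,y}$ and $M_0$ with probability at most $1/(64HQ)$.

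Run the planner on both systems with the same random bits. In its first $\lceil3H\rceil$ steps on $M_0$, it queries or executes at most $8HQ$ pairs, and these are independent of $(\theta,y)$. With probability at least $7/8$, none of them behaves differently. The two runs then coincide and collect no reward in those steps.

The average return is consequently at most $\lambda H(1/8+e^{-3})\le\lambda H/4$. On the other hand, $v^\star(s_0)\ge\lambda H\gamma^D\ge\lambda H/2$. The loss is at least $\lambda H/4$ for some $(\theta,y)$. ∎

We apply the lemma to two mazes. The first is a Hamming walk, a device also used by Weisz et al. (2022a) and Kane et al. (2022). The second compresses a tree with nearly orthogonal vectors, as in Du et al. (2020). We let the walk retreat toward the root, which keeps $D$ proportional to the depth.

**Theorem 4.3.** *For every planner with budget $Q$, the following losses occur on deterministic MDPs that satisfy Assumptions 2.1 and 2.2.*

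*(i) Suppose that integers $B\ge2$ and $p\le H/2$ satisfy $B^p\ge64HQ$ and $A\ge pB$. With $d=m=pB$, the loss can be at least $\frac18\min\{H,\varepsilon H^2/p^2\}$.*

*(ii) Suppose that $A\ge2$ and an integer $p\le H/28$ satisfy $A^p\ge64HQ$. With $d=m\le33H^2\ln A$, the loss can be at least $\frac18\min\{H,\varepsilon H^2/(14p)^2\}$.*

*Proof of Theorem 4.3.* (i) Let $X=\Theta=[B]^p$. Action $(i,\sigma)$ writes the letter $\sigma$ in position $i$, and any remaining actions do nothing. Then $\operatorname{dist}$ is the Hamming distance. Take
$$z(s)=\frac1p\sum_ie_{(i,s_i)},\qquad b_\theta=\sum_ie_{(i,\theta_i)}.$$
Since $\operatorname{dist}(s,\theta)=p-p\,z(s)^\top b_\theta$, Lemma 4.2 applies with $\kappa=D=p$.

(ii) The maze has a state $(u,0)$ for every string $u$ over $[A]$ with $|u|\le p$, and a state $(u,1)$ whenever $|u|<p$. The transitions are as follows.

- At $(u,0)$, the first action deletes the last letter of $u$, and all other actions lead to $(u,1)$. An impossible move leaves the state unchanged.
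- At $(u,1)$, action $a$ leads to $(ua,0)$.

The targets are the states $(\theta,0)$ with $|\theta|=p$, which we identify with the strings $\theta$.

Moving up takes one step and moving down takes two. If the longest common prefix of $u$ and $\theta$ has length $\ell$, the distance from $(u,0)$ is $(|u|-\ell)+2(p-\ell)$. The distance from $(u,1)$ is smaller by one when $u$ is a prefix of $\theta$, and larger by two otherwise. Thus, for $s=(u,\sigma)$,
$$\operatorname{dist}(s,\theta)=(2p+|u|+2\sigma)-3\sum_{w\in W(s)}\mathbf 1\{w=\theta_{\le|w|}\}.\tag{4}$$
Here $W(s)$ lists the nonempty prefixes of $u$, with an additional copy of $u$ when $\sigma=1$. This list has at most $p$ entries, and the first term in (4) is at most $4p$.

Let $R=\lceil8H^2\ln(A)/p\rceil$. Assign an independent uniform vector $\chi(w)\in\{\pm1\}^R$ to every string of length at most $p$. There are fewer than $2A^{2p}$ pairs of distinct strings. By Hoeffding's inequality, each pair violates
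$$|\chi(w)^\top\chi(w')|/R\le p/H$$
with probability at most $2A^{-4p}$. We can therefore fix an assignment with no violation.

Replace each indicator in (4) by $\chi(w)^\top\chi(\theta_{\le|w|})/R$. This changes the right-hand side by at most $3p^2/H$. The result has the form $\alpha(s)^\top\omega_\theta$, where
$$\omega_\theta=\bigl(1,\chi(\theta_{\le0}),\dots,\chi(\theta_{\le p})\bigr),\qquad\|\alpha(s)\|_1\le7p.$$
Choose nonnegative vectors $z^+(s)$ and $z^-(s)$, of total mass one, with $z^-(s)-z^+(s)=\alpha(s)/(7p)$. Such vectors are obtained from the positive and negative parts of $\alpha(s)/(7p)$ by adding the same padding to both. Let
$$z(s)=(z^+(s),z^-(s)),\qquad b_\theta=\tfrac12(\mathbf 1+\omega_\theta,\ \mathbf 1-\omega_\theta).$$
Then $\alpha(s)^\top\omega_\theta=7p-14p\,z(s)^\top b_\theta$, so (2) holds with $\kappa=7p$ and $D=14p$. The dimension is $m=2+2(p+1)R\le33H^2\ln A$. Lemma 4.2 completes the proof. ∎

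**Corollary 4.4.** *For no constant $c>0$ does a planner with budget $\operatorname{poly}(d,m,A,H,1/\varepsilon)$ guarantee a loss of $\operatorname{poly}(d,m,A)\,H^{2-c}\varepsilon$.*

*Proof of Corollary 4.4.* Take $B=2$, $p=\lceil\log_2^2H\rceil$, $A=d=m=2p$, and $\varepsilon=H^{-2}$. For large $H$, the conditions of Theorem 4.3(i) hold and the loss is at least $\varepsilon H^2/(8p^2)$. This exceeds $\operatorname{poly}(p)H^{2-c}\varepsilon$. ∎

The hard instances are simple in three respects: 1) transitions and rewards are deterministic, 2) the features are probability vectors, so they describe a soft state aggregation, and 3) there is exactly one core state per feature. In particular, no query-efficient planner extends the linear dependence on $H$ of Van Roy (2006) from hard to soft aggregation.

## 5 Computational Models

In this section, we implement pessimistic lookahead with a simulator. To match Theorem 4.3, depth $k$ must cost $A^{O(k)}$ times a *fixed* polynomial. Sparse sampling (Kearns et al., 2002) is insufficient because the degree of its polynomial grows with $k$.

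We use multilevel Monte Carlo (Giles, 2008), which has been applied recursively to nested expectations and Bellman equations by Syed & Wang (2023) and Beck et al. (2023). We prove the version we need, with explicit dependence on the depth.

**Lemma 5.1.** *Suppose that $v\in[0,H]^{\mathcal S}$ can be evaluated at any state. For every $s$, $1\le j\le k$, and $\zeta\in(0,1]$, at most $16A^{13k}(H/\zeta)^4$ queries suffice to compute $\hat q(s,\cdot)$ with*
$$\mathbb E\max_a|\hat q(s,a)-q_{L^{j-1}v}(s,a)|^2\le\zeta^2.$$
*Clipping $\max_a\hat q(s,a)$ to $[0,H]$ estimates $(L^jv)(s)$ with the same accuracy.*

*Proof of Lemma 5.1.* Let $\hat v_{j,0}=0$ for $j\ge0$, and $\hat v_{0,n}=v$ for $n\ge1$. Put $N_i=18A\cdot8^i$. For $j,n\ge1$, define
$$\hat q_{j,n}(s,a)=r(s,a)+\gamma\sum_{l=1}^n\frac1{N_{n-l}}\sum_{i=1}^{N_{n-l}}\bigl(\hat v_{j-1,l}(s'_{l,i})-\hat v_{j-1,l-1}(s'_{l,i})\bigr).$$
The states $s'_{l,i}$ are independent samples from $P(s,a,\cdot)$, and every recursive call uses fresh randomness. Let $\hat v_{j,n}(s)$ be $\max_a\hat q_{j,n}(s,a)$ clipped to $[0,H]$.

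We claim that $\hat v_{j,n}(s)$ estimates $(L^jv)(s)$ with root mean square error at most $2^{j-n}H$. This is clear when $j=0$ or $n=0$. For the induction on $j$, let $\eta=2^{j-1-n}H$.

The expectations of the summands telescope, so $\hat q_{j,n}(s,a)$ has bias at most $\eta$. The two terms in each difference estimate the same number, so the difference has root mean square at most $3\cdot2^{n-l}\eta$. By independence,
$$\operatorname{Var}\hat q_{j,n}(s,a)\le\sum_{l=1}^n\frac{9\cdot4^{n-l}\eta^2}{18A\cdot8^{n-l}}\le\frac{\eta^2}A.$$
The largest error over the $A$ actions thus has root mean square at most $2\eta=2^{j-n}H$. Maximizing and clipping do not increase the error, which proves the claim.

The number of queries $C_{j,n}$ satisfies
$$C_{j,n}\le A\sum_{l=1}^nN_{n-l}(1+C_{j-1,l}+C_{j-1,l-1}),\qquad C_{0,n}=C_{j,0}=0.$$
Since $\sum_{l\le n}8^{n-l}16^l\le2\cdot16^n$, induction gives $C_{j,n}\le(108A^2)^j16^n$. Take $n=\lceil k+\log_2(H/\zeta)\rceil$ and use $16\cdot108\le A^{11}$. ∎

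Define
$$\zeta=\frac{\varepsilon}{6H^2\sqrt m},\qquad I=\lceil H\ln(1/\zeta)\rceil,\qquad Q_0=16(Im+H)(H/\zeta)^4.$$
The quantity $Q_0$ is polynomial in $m$, $H$, and $1/\varepsilon$. We have not optimized its degree.

**Theorem 5.2.** *For every integer $1\le k\le H$, a planner without memory and with budget $Q_0A^{13k}$ has loss at most $28\,\varepsilon H^2/k^2$ from every initial state. Its running time per step exceeds its budget by at most a polynomial factor.*

*Proof of Theorem 5.2.* At each step, start from $x_0=0$. For $i<I$, compute $x_{i+1}\in[0,H]^m$ by applying Lemma 5.1 to $L^kZx_i$ at every core state. Then
$$\mathbb E\|x_{i+1}-\bar x\|\le\gamma\,\mathbb E\|x_i-\bar x\|+\sqrt m\,\zeta,$$
and hence
$$\mathbb E\|x_I-\bar x\|\le\gamma^IH+H\sqrt m\,\zeta\le2H\sqrt m\,\zeta.\tag{5}$$

Next, apply Lemma 5.1 at the current state with $v=Zx_I$ and $j=1,\dots,k$. Substitute the results into the definition of $F$ to obtain $\hat F$, and choose an action that maximizes $\hat F$. Replacing $Zx_I$ by $\bar v$ changes each exact action value by at most $\|x_I-\bar x\|$. Therefore
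$$\mathbb E\max_a|\hat F(s,a)-F(s,a)|\le k\zeta+2H\sqrt m\,\zeta\le3H\sqrt m\,\zeta.$$
The tolerance is at most twice this quantity, which is $\varepsilon/H$. Theorem 4.1 bounds the loss by $7\varepsilon/(1-\gamma^k)^2$, and $1-\gamma^k\ge k/(2H)$.

There are $Im+k$ calls to Lemma 5.1, which gives the budget. Apart from arithmetic, each query requires at most one computation of $z(s)$. ∎

We can now state the main result.

**Theorem 5.3.** *Suppose that $(A^{13}Q_0)^2\le Q\le A^{H/84}$, and let $K=\log_AQ$. Suppose also that either $m\ge33H^2\ln A$ or $m\ge A\ge100K^2$. Consider all MDPs and features that have $A$ actions and at most $m$ core states and satisfy Assumptions 2.1 and 2.2. The smallest worst-case loss of a planner with budget $Q$ is*
$$\Theta\bigl(\min\{H,\ \varepsilon H^2/K^2\}\bigr),$$
*with absolute implied constants.*

*Proof of Theorem 5.3.* For the upper bound, take $k=\lfloor K/26\rfloor$. Since $K\ge26$, we have $K/52\le k\le H$ and $Q_0A^{13k}\le Q$. Apply Theorem 5.2, and note that no loss exceeds $H$.

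For the lower bound, observe that $Q\ge64H$. If $m\ge33H^2\ln A$, apply Theorem 4.3(ii) with $p=\lceil2K\rceil\le3K\le H/28$.

If $m\ge A\ge100K^2$, apply Theorem 4.3(i) with $p=\lceil4K\rceil\le5K$ and $B=\lfloor A/p\rfloor\ge\sqrt A$. Its conditions hold because $B^p\ge Q^2$ and $pB\le A\le m$. ∎

The lower bounds so far treat the simulator as a black box. The same construction gives computational hardness when its code is available. As in Kane et al. (2022), we reduce from unique satisfiability.

**Theorem 5.4.** *Suppose that a randomized planner is given circuits for the transitions, rewards, and features, and that each step takes time polynomial in their size, $H$, and $1/\varepsilon$. If it guarantees loss at most $(mA)^CH^{2-c}\varepsilon$ for some constants $C,c>0$, then $\mathrm{NP}=\mathrm{RP}$.*

*Proof of Theorem 5.4.* By Valiant & Vazirani (1986), it suffices to find, in randomized polynomial time, the satisfying assignment of a formula that has exactly one. Let the formula have $p$ variables and solution $\theta$.

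Use the MDP of Theorem 4.3(i) with $B=2$, $A=m=2p$, target $\theta$, and key $y=((1,\theta_1),\dots,(p,\theta_p))$. Its circuits can be built without knowing $\theta$:

- A maze state is the target exactly when it satisfies the formula.
- Lock $(i,\sigma)$ pays $\xi$ exactly when the completed string spells out, in order, a satisfying assignment whose $i$-th letter is $\sigma$.

Choose an integer $H\ge2p$, polynomial in $p$, such that $(4p^2)^CH^{-c}<1/(8p^2)$. Let $\varepsilon=H^{-2}$. The guaranteed loss is then less than $\lambda H/4$, so the return exceeds $\lambda H/4$. The planner must therefore reach $\theta$ within $3H$ steps with probability at least $1/4-e^{-3}>1/8$. Simulating these steps takes polynomial time. ∎

## 6 Small Action Sets

Theorem 4.3 uses either a growing number of actions or a dimension that is polynomial in $H$. This section shows that the exponent is smaller when neither is present.

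We use the observation of Weisz et al. (2021) that the product of the $A$ Bellman residuals is a polynomial of degree at most $A$ in the weights. In their analysis, the tolerated approximation error shrinks like the $A$-th power of the target loss. Core states confine the candidates to a set of diameter $O(\varepsilon H)$, and this makes the loss linear in $\varepsilon$.

**Theorem 6.1.** *There is a planner with memory and budget $\operatorname{poly}((d+1)^A,m,H,1/\varepsilon)$ whose loss is*
$$O\bigl(\varepsilon H^{2-1/A}\sqrt{d\log(2dH)}\bigr).$$

*Proof of Theorem 6.1.* Let $N=\binom{d+A}A\le(d+1)^A$. Let $T$ be the least positive integer with
$$(3/2)^T>(1+T^2H^{2A})^N,$$
so that $T=O(NA\log(2dH))$. Put $\mu=9\varepsilon H^{1-1/A}T^{1/(2A)}$. It suffices to achieve loss $O(\mu H)$. When $\mu>\varepsilon H$, Theorem 5.2 with $k=1$ does so. Assume from now on that $\mu\le\varepsilon H$.

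*Candidates.* Run the iteration in the proof of Theorem 5.2 with $k=1$, using $\varepsilon\zeta$ in place of $\zeta$ throughout, and call the result $\hat x$. By (5) and Markov's inequality, $\|\hat x-\bar x\|\le\varepsilon$ except with probability $\varepsilon/(3H)$. Define
$$\mathcal V_0=\{v\text{ representable}:|v(c_i)-\hat x_i|\le2\varepsilon H\text{ for all }i\}.$$
On the same event, (1) gives $|v^\circ(c_i)-\hat x_i|\le\varepsilon+2\gamma\varepsilon H+\varepsilon=2\varepsilon H$, so $v^\circ\in\mathcal V_0$. By Assumption 2.1, members of $\mathcal V_0$ have norm at most $2H$ and differ from one another by at most $4\varepsilon H$.

*Residual estimates.* Let
$$\eta=\varepsilon/H^2,\qquad J=\lceil H\ln(1/\eta)\rceil,\qquad n=\lceil\eta^{-1}\ln(T/\eta)\rceil.$$
At a state $s$, estimate $g_v(s,a)=v(s)-q_v(s,a)$ by $\hat g_v(a)$, in which the transition expectation is replaced by a sample mean. The same samples are used for all $v$. Call the estimate *accurate* if its error is at most $\varepsilon$ for all actions and all $v\in\mathcal V_0$.

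For accuracy, it is enough that each sample mean of $z(s')$ has $L_1$ error at most $\varepsilon/(2H)$. By Hoeffding's inequality, polynomially many queries achieve this except with probability $\eta/(TnJ)$.

Let $\pi_v$ be the policy that draws a fresh estimate at each step and minimizes $\hat g_v(a)$. Call a step *violating* if $\min_a\hat g_v(a)>\mu$.

*Search.* In round $t=1,\dots,T$, choose any $v_t\in\mathcal V_{t-1}$ and simulate $n$ trajectories of $\pi_{v_t}$ from $s_0$, each of length $J$. If no step is violating, accept $v_t$ and follow $\pi_{v_t}$ from then on. Otherwise, let $\hat g^t$ be the estimate at a violating step and set
$$\mathcal V_t=\{v\in\mathcal V_{t-1}:|\min_a\hat g^t_v(a)|\le3\varepsilon\}.$$
If a candidate set is empty, act arbitrarily. Since $\|v^\circ-Lv^\circ\|\le2\varepsilon$, an accurate estimate never removes $v^\circ$. The number of queries is within the stated budget.

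*Number of rounds.* Suppose that all $T$ rounds find a violation. Define a $T\times T$ matrix by
$$G_{t,u}=\prod_a\frac{\hat g^t_{v_u}(a)}{\hat g^t_{v_t}(a)}.$$
Each row evaluates a polynomial of degree at most $A$ at the weight vectors of $v_1,\dots,v_T$. Hence $G$ has rank at most $N$. Its diagonal entries equal one.

Each numerator differs from its denominator by at most $8\varepsilon H$, and each denominator exceeds $\mu$. Every factor is therefore at most $9\varepsilon H/\mu\le H$ in absolute value, so $|G_{t,u}|\le H^A$. When $u>t$, we have $v_u\in\mathcal V_t$, and one numerator is at most $3\varepsilon$ in absolute value. In that case,
$$|G_{t,u}|\le\frac{3\varepsilon}\mu\Bigl(\frac{9\varepsilon H}\mu\Bigr)^{A-1}=\frac1{3\sqrt T}.$$

Let $y_u$ be column $u$ of $G$, and let $W_t=\mathbf I+\sum_{u>t}y_uy_u^\top$. Then $e_t^\top W_te_t\le2$, and the Cauchy–Schwarz inequality gives
$$1=(e_t^\top y_t)^2\le2\,y_t^\top W_t^{-1}y_t.$$
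It follows that $\det W_{t-1}\ge\frac32\det W_t$, and so $\det W_0\ge(3/2)^T$. But $W_0-\mathbf I$ has rank at most $N$ and trace at most $T^2H^{2A}$. Thus $\det W_0\le(1+T^2H^{2A})^N$, which contradicts the choice of $T$.

*Loss.* A policy whose first $J$ steps contain a violation with probability greater than $\eta$ passes a round with probability at most $(1-\eta)^n\le\eta/T$. Except with probability $\varepsilon/(3H)+2\eta$, therefore, $v^\circ\in\mathcal V_0$ and the search accepts some $v\in\mathcal V_0$ whose violation probability is at most $\eta$. The exceptional event contributes $O(\varepsilon)$ to the loss.

When such a policy $\pi_v$ is executed, its first $J$ steps are all accurate and nonviolating with probability at least $1-2\eta$. These steps satisfy $g_v(s_t,a_t)\le\mu+\varepsilon$, and $|g_v|\le5H$ always holds. Lemma 2.5 gives
$$\rho(s_0)\ge v(s_0)-(\mu+\varepsilon)H-5H^2(2\eta+\gamma^J).$$
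Finally, $v(s_0)\ge v^\star(s_0)-\varepsilon-4\varepsilon H$ and $\gamma^J\le\eta$. The loss is $O(\mu H)$. ∎

With two actions, Theorem 6.1 gives loss $\tilde O(\sqrt d\,\varepsilon H^{3/2})$ from polynomially many queries. It bounds queries only: the sets $\mathcal V_t$ are not convex, and we do not claim that they can be searched efficiently.

## 7 Conclusion

With core states, the minimax policy loss scales as $\varepsilon(H/\log_AQ)^2$ until it reaches the trivial bound $H$. Pessimistic lookahead attains this rate with running time close to its query budget. The matching lower bounds show that the quadratic horizon dependence of approximate linear programming is inherent in the planning problem, even for deterministic MDPs with soft aggregation features. For a fixed number of actions and a small dimension, the exponent is at most $2-1/A$. We do not know the optimal exponent in that case.
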